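\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\owa}{\mathrm{OWA}}
\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{The optimal trade-off between running time and approximation ratio for combinatorial optimization with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns combinatorial problems in which $K$ linear objectives are combined by an Ordered Weighted Averaging (OWA) criterion with nonincreasing weights. Chassein, Goerigk, Kasperski and Zieli\'nski showed that the number of objectives, and with it the exponent of the running time, can be divided by $\ell$ at the price of an approximation ratio $\ell\rho$. Here $\rho\in[1/\ell,1]$ depends on the weights. It is shown that this price can be made exponentially smaller. Let $\psi(t)=\Theta(\log t/\log\log t)$ be the inverse of the factorial and let $2\le \ell\le K^{1/6}$. For the spanning tree, selection and minimum knapsack problems, the ratio $O(\psi(\ell\rho))$ is achieved in randomized time $2^{O(K/\ell)}|I|^{O(1)}$, where $|I|$ is the input size. For shortest paths, and for every problem described by an additive dynamic program, it is achieved in deterministic time $2^{O(K/\ell)}|I|^{O(\ell^2)}$. For the maximum criterion, under the (randomized) Exponential Time Hypothesis, the first ratio is optimal up to a constant factor, and so is the second when $\ell$ is a fixed power of $K$. The results carry over to the Hurwicz criterion.
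\end{abstract}

\textbf{Keywords:} multiobjective optimization; ordered weighted averaging; robust optimization; exponential-time approximation; hardness of approximation

\section{Introduction}

A solution to a combinatorial problem must often be judged by many linear objectives at once, for instance by its costs in a large sample of scenarios. The \emph{Ordered Weighted Averaging} (OWA) criterion of Yager~\cite{YA88} sorts these costs and takes a weighted sum. Nonincreasing weights express risk aversion, and range from the average to the maximum.

The difficulty of minimizing OWA is governed by the number $K$ of objectives. If the underlying problem is polynomially solvable, the ratio $w_1K$ can be guaranteed in polynomial time, where $w_1$ is the largest weight~\cite{KZ15}. At the other extreme, problems such as shortest path and spanning tree have approximation schemes running in time $(|I|/\epsilon)^{O(K)}$ on an instance $I$~\cite{PY00,ABV10,KZ15}. Chassein, Goerigk, Kasperski and Zieli\'nski~\cite{CGKZ18}, extending~\cite{CG18}, connected the two extremes. Their $\ell$-\textsc{Aggregation Algorithm} averages the objectives in groups of size $\ell$ and loses a factor $\ell\rho$, where $\rho\in[1/\ell,1]$ depends on the weights. Combined with an approximation scheme, it runs in time $|I|^{O(K/\ell)}$. For the maximum criterion, a ratio $r$ thus buys a factor of about $r$ in the exponent.

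Later work gave instance-dependent guarantees for scenario reduction~\cite{GK22} and better ratios for OWA by way of norm minimization~\cite{BGKZ23}. For the maximum criterion, the ratio $O(\log K/\log\log K)$ is attainable in polynomial time for selection problems and spanning trees~\cite{D13,KKZ15,CVZ10}, and a polylogarithmic ratio is attainable in quasi-polynomial time for shortest paths~\cite{LXZ24}. These ratios grow with $K$. For a prescribed ratio, we know of no earlier trade-off for these problems that is better than the linear one of~\cite{CGKZ18}.

In this paper we show that the true trade-off is factorial. Let $\psi(t)$ be the least positive integer whose factorial is at least $t$. We divide the exponent $K$ by $\ell$ and lose only $O(\psi(\ell\rho))$ instead of $\ell\rho$, for every nonincreasing weight vector. In particular, a ratio $r$ buys a factor $r^{\Omega(r)}$ in the exponent. We also prove, under the Exponential Time Hypothesis, that it buys at most $r^{O(r)}$. Table~\ref{tab} gives the precise bounds. Unlike $\ell$-aggregation, our method uses the structure of the feasible set, so it does not apply to every problem.

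\begin{table}[ht]
\caption{Trade-offs for $2\le\ell\le K^{1/6}$. The last two rows are conditional lower bounds for the maximum criterion, for which $\rho=1$.}\label{tab}
\centering\small
\begin{tabular}{llll}
Problem & Time & Ratio & \\ \hline
path, tree, selection, knapsack & $|I|^{O(K/\ell)}$ & $O(\ell\rho)$ & \cite{CGKZ18}\\
path, any additive dynamic program & $2^{O(K/\ell)}|I|^{O(\ell^2)}$ & $O(\psi(\ell\rho))$ & Theorem~\ref{tdp}\\
tree, selection, knapsack & $2^{O(K/\ell)}|I|^{O(1)}$ & $O(\psi(\ell\rho))$ & Theorems~\ref{tknap}, \ref{ttree}\\ \hline
path, tree, selection, knapsack & $2^{O(K/\ell)}|I|^{(\log\ell)^{O(1)}}$ & $\Omega(\psi(\ell))$ & Theorem~\ref{tlow1}\\
the same, with $\ell=K^{\beta}$, $\beta$ fixed & $|I|^{O(K/\ell)}$ & $\Omega(\psi(\ell))$ & Theorem~\ref{tlow2}
\end{tabular}
\end{table}

A fixed grouping loses the factor $\ell$ because one objective can absorb the cost of its whole group. We cut an optimal solution into small pieces and use a different grouping for each piece. A single piece can then do only bounded damage. Before replacing a piece, we sort the objectives by the cost accumulated so far and merge neighbors in this order. This makes it hard for the damage to hit the same objective repeatedly. It was suggested in~\cite{CGKZ18}, as a heuristic, that similar objectives should be merged. Our analysis shows that this helps provably when similarity is measured on a partial solution.

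Several ingredients have precedents. Reducing an instance in polynomial time and spending exponential time on the remainder is a standard device in exponential-time approximation~\cite{CKW09}; see~\cite{BCLNN19} for other trade-offs of this kind. The treatment of ordered sums through thresholds follows~\cite{OS03,CS19}. Processing pieces in random order, with a restart at the midpoint, comes from online load balancing~\cite{M17}. Giving special treatment to the few constraints in danger goes back to Beck~\cite{B91}. Other sources are named where they are used.

The paper is structured as follows. Section~\ref{sform} states the problem. Section~\ref{salg} contains the algorithms and Section~\ref{slow} the lower bounds. Section~\ref{shur} treats the Hurwicz criterion.

\section{Problem formulation}\label{sform}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a problem $\mathcal P$. Item $e\in[n]$ has a rational cost $c_{ei}\ge0$ under objective $i\in[K]$. We write $F_i(x)=\sum_e c_{ei}x_e$ and $F=(F_1,\dots,F_K)$, and we identify items and sets of items with their characteristic vectors. For a nonnegative vector $y$, let $y(S)=\sum_{i\in S}y_i$. Let $\|y\|$ be the sum of all entries of $y$, let $T_k(y)$ be the sum of its $k$ largest entries, and let
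\[
H_a(y)=\sum_i (y_i-a)_+\qquad(a\ge0).
\]
We call $\|F(x)\|$ the \emph{mass} of $x$. The weights satisfy $w_1\ge\dots\ge w_K\ge0$ and sum to one. Put $w_k=0$ for $k>K$, $\lambda_k=w_k-w_{k+1}$ and $W(k)=w_1+\dots+w_k$. We study the problem
\[
\textsc{OWA}~\mathcal P:\quad \opt=\min_{x\in\X}\owa(F(x)),\qquad \owa(y)=\sum_{k\in[K]}\lambda_kT_k(y).
\]
The case $w_1=1$ is denoted by $\textsc{Min-Max}~\mathcal P$. The guarantee of~\cite[Theorem~5]{CGKZ18} is $\ell\rho$, where
\[
\rho=\max_{k\le\lceil K/\ell\rceil}\frac{W(k)}{W(k\ell)}.
\]

The function $\owa$ is monotone and subadditive. The quotient $T_k(y)/k$ is nonincreasing in $k$, and hence $\owa(y)\ge\|y\|/K$. We will also use the elementary inequalities
\begin{equation}\label{facts}
\begin{gathered}
y(S)\le a|S|+H_a(y),\qquad H_a(y)+H_a(y')\le H_a(y+y'),\\
H_a(y)\le T_k(y)\quad\text{if } a\ge T_k(y)/k.
\end{gathered}
\end{equation}

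An \emph{additive dynamic program} has a set $Q$ of states, a start state $q_0$, and rules of the forms $q\to e$ (an item), $q\to0$ and $q\to q'+q''$. A derivation tree with root $q$ yields the sum of the items at its leaves. Let $X_q\neq\emptyset$ be the set of vectors obtained in this way. We allow one side constraint $b^Tx\ge B$, and call $b^Tx$ the \emph{profit} of $x$. The program \emph{describes} $\X$ if $\X\subseteq\{x\in X_{q_0}:b^Tx\ge B\}$ and, from every $x$ in the latter set, one can compute in polynomial time some $x'\in\X$ with $x'\le x$. When a program is part of the instance, $|I|$ also bounds the number of nodes of every derivation tree. In particular, the rules are acyclic.

\textsc{Shortest Path} has such a program of polynomial size. There is a state for each arc, and a state $(v,j)$ that yields the walks with at most $j$ arcs from $v$ to the sink. \textsc{Min-Knapsack}, where $\X=\{x\in\{0,1\}^n:b^Tx\ge B\}$, is described by a program that yields all subsets. So is \textsc{Selection}, where $B$ items must be chosen. The program for \textsc{Representatives Selection}, where one item is chosen from each class of a partition, is equally simple. \textsc{Spanning Tree} will need a separate argument.

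The \emph{Exponential Time Hypothesis} (ETH) states that 3-SAT with $\nu$ variables cannot be solved in time $2^{\epsilon\nu}$ for some $\epsilon>0$~\cite{IP01}. Our lower bounds extend to randomized algorithms under its randomized version.

\section{The problem with nonincreasing weights}\label{salg}

Throughout this section $\ell$ is an integer with $2\le\ell\le K^{1/6}$, and
\[
d=\lceil K/\ell^4\rceil,\qquad \kappa=\frac{K\,W(d)}{d},\qquad p=100\,\psi(\ell\rho).
\]
All our algorithms will have ratio $O(p)$. The constants hidden in $O(\cdot)$ are absolute.

\subsection{Auxiliary results}

\begin{lemma}\label{lweights}
The inequality $4^p/p!\le1/\kappa$ holds.
\end{lemma}
\begin{proof}
The function $\omega(k)=W(k)/k$ is nonincreasing, and $\omega(k)\le\ell\rho\,\omega(k\ell)$ for $k\le\lceil K/\ell\rceil$. Let $d_j=\lceil K/\ell^j\rceil$. Since $\ell d_j\ge d_{j-1}$, we have $\omega(d_j)\le\ell\rho\,\omega(d_{j-1})$ for $j\ge1$. Thus $\kappa=\omega(d_4)/\omega(d_0)\le(\ell\rho)^4$. With $t=\psi(\ell\rho)$ we obtain $p!\ge(t!)^4(96t)!\ge\kappa\cdot32^{96t}\ge\kappa4^p$.
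\end{proof}

\begin{lemma}\label{lint}
Let $y\in\R^m_+$ and $\sigma>0$. Then $[m]$ can be partitioned into at most $2\|y\|/\sigma+1$ intervals $J$, each of which is a singleton or satisfies $y(J)\le\sigma$.
\end{lemma}
\begin{proof}
Scan $[m]$ and start a new interval whenever the next entry would bring the current sum above $\sigma$. Any two consecutive intervals have total sum greater than $\sigma$.
\end{proof}

We next cut solutions into pieces, in the manner of the depth reduction for circuits in~\cite{VSBR83}. Fix an additive dynamic program. Let $X_{q,r}$ be the set of vectors yielded by derivation trees with root $q$ in which exactly one leaf, carrying the state $r$, is left \emph{open} and contributes nothing. Thus $X_{q,q}=\{0\}$. The sets $X_q$ and $X_{q,r}$ are called \emph{families}. They satisfy
\begin{equation}\label{inc1}
X_{q,q'}+X_{q'}\subseteq X_q,\qquad X_{q,q'}+X_{q',r}\subseteq X_{q,r},
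\end{equation}
and, for every rule $q\to q'+q''$,
\begin{equation}\label{inc2}
X_{q'}+X_{q''}\subseteq X_q,\qquad X_{q',r}+X_{q''}\subseteq X_{q,r},\qquad X_{q'}+X_{q'',r}\subseteq X_{q,r}.
\end{equation}
Start with the list consisting of a family $X$, and replace $s-1$ times one of its members by the two families on the left of a corresponding inclusion. The resulting list $X_1,\dots,X_s$, taken in any order, is an \emph{$s$-frame} of $X$. It satisfies $X_1+\dots+X_s\subseteq X$, and there are $(s|Q|)^{O(s)}$ such frames. An \emph{atom} of $X_q$ is an item $e$ for which $q\to e$ is a rule.

\begin{lemma}\label{lsplit}
Let $s$ be a multiple of $6$, and let a member $x$ of a family $X$ have mass $M$ with respect to any nonnegative linear objectives. There are an $s$-frame $X_1,\dots,X_s$ of $X$ and pieces $x^j\in X_j$ with sum $x$ such that each piece is an atom or has mass at most $6M/s$.
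\end{lemma}
\begin{proof}
By~\eqref{inc1} we can always add pieces $0\in X_{q,q}$. It is therefore enough to find at most $s$ pieces, and we may assume $M>0$. Let $t=s/3$ and scan the leaves of a derivation tree of $x$ from left to right. For each $j\in[t-1]$, mark the first leaf at which the accumulated mass reaches $jM/t$. Also mark the open leaf, if there is one. At most $t$ leaves are marked, and every block of consecutive unmarked leaves has mass at most $M/t$.

Split the tree recursively. Let $v$ be the lowest common ancestor of the marked leaves of the current tree. If $v$ is the open leaf, the current tree is a piece. Otherwise, by~\eqref{inc1}, cut off as a piece the part outside the subtree of $v$. If $v$ is a leaf, it is an atom. If not, apply~\eqref{inc2} at $v$ and continue with its two subtrees, both of which contain marked leaves. This gives at most $t$ atoms and at most $2t-1$ other pieces. Each of the latter consists of at most two blocks of unmarked leaves.
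\end{proof}

A \emph{substitute} for $x\in X$ is a member of the same family with at least the same profit. The aggregated subproblems will be solved by the next lemma. Ordinary rounding would give the time $(|I|/\epsilon)^{O(m)}$, and we need to remove $|I|$ from the base.

\begin{lemma}\label{lfew}
Let $G=(G_1,\dots,G_m)$ be nonnegative linear objectives and let $1/\epsilon$ be a positive integer. In time $(2/\epsilon)^{O(m)}|I|^{O(1)}$ one can compute a list $L_X\subseteq X$ for every family $X$, such that each $x\in X$ with $\|G(x)\|\le m$ has a substitute $x'\in L_X$ with $G(x')\le G(x)+\epsilon\mathbf 1$.
\end{lemma}
\begin{proof}
In this proof mass refers to $G$. To \emph{prune} a list at precision $\gamma\le1$, discard its members of mass above $2m$, and keep one member of maximum profit for each value of $\lfloor G(x)/\gamma\rfloor$. At most $\binom{\lfloor2m/\gamma\rfloor+m}{m}=(2/\gamma)^{O(m)}$ members remain.

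If $m<20$, build the lists bottom-up along the rules, using~\eqref{inc2} and pruning at precision $\epsilon/|I|$. Each node of a derivation tree adds an error of at most $\epsilon/|I|$ per objective, and the time is $(|I|/\epsilon)^{O(1)}$.

Let $m\ge20$. Put $m'=\lfloor m/2\rfloor$, $s=360000/\epsilon^2$ and $\delta=\epsilon/(3000s)$. Consider all $m'\times m$ matrices $A$ whose rows are the indicator vectors of a partition of $[m]$ into at most $m'-1$ intervals, one vector $v\in\{0,1/s,\dots,1\}^m$, and possibly zero rows. For each $A$, call the algorithm recursively with objectives $(s/30)AG$ and accuracy $\epsilon/90000$. Let $P_X$ consist of the atoms of $X$ and all lists returned for $X$. If a member of $X$ has cost vector $y$ with $\|y\|\le6m/s$, then $(s/30)\|Ay\|\le0.4m\le m'$. So for every $A$ it has a substitute in $P_X$ whose cost vector $z$ satisfies
\begin{equation}\label{eqA}
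Az\le Ay+\delta\mathbf 1.
\end{equation}

Take $x\in X$ of mass at most $m$ and split it by Lemma~\ref{lsplit}. We replace its pieces one at a time by substitutes from the lists $P_{X_j}$. Let $\eta\in\R^m$ be the total change of the cost vector so far. We maintain, after $j$ replacements,
\begin{equation}\label{inv}
\sum_i(\eta_i)_+^2\le\frac js\cdot\frac{m\epsilon^2}{256},\qquad
\eta_i\le\frac\epsilon4+\frac{49}{s}+j\delta\le\frac\epsilon2\quad(i\in[m]).
\end{equation}
An atom is replaced by itself. Otherwise let $y$ be the cost vector of the next piece. By~\eqref{inv}, at most $m/16$ indices have $\eta_i>\epsilon/4$. Apply Lemma~\ref{lint} with $\sigma=48/s$ and cut out these indices as singletons. This gives at most $3m/8+1\le m'-1$ intervals. Let $U$ be the union of the intervals that are not singletons. Put $v_i=\lfloor s(\eta_i)_+/\epsilon\rfloor/s$ for $i\in U$ and $v_i=0$ otherwise. Choose $z$ as in~\eqref{eqA} for this matrix, and let $\Delta=z-y$.

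For $i\notin U$ we have $\Delta_i\le\delta$, and for $i\in U$ we have $|\Delta_i|\le49/s$. This preserves the second part of~\eqref{inv}. Moreover, $\sum_{i\in U}|\Delta_i|\le2\|y\|+m\delta\le13m/s$, so
\[
\sum_{i\in U}\Delta_i^2\le\frac{637m}{s^2},\qquad
\sum_{i\in U}(\eta_i)_+\Delta_i\le\epsilon v^T\Delta+\frac{13m}{s^2}\le\epsilon\delta+\frac{13m}{s^2}.
\]
For $i\in U$ use $(\eta_i+\Delta_i)_+^2\le(\eta_i)_+^2+2(\eta_i)_+\Delta_i+\Delta_i^2$. For $i\notin U$ the term $(\eta_i)_+^2$ grows by at most $2\epsilon\delta$. The sum in~\eqref{inv} therefore grows by at most $m(4\epsilon\delta+663/s^2)\le m\epsilon^2/(256s)$, as required. After $s$ replacements we have a substitute for $x$ with error at most $\epsilon/2$ per objective.

It remains to search over the frames. Let $L^1_X$ be $P_X$ pruned at precision $\epsilon/(4s)$. For $2\le t\le s$, form the union of the sets $L^{t'}_{X'}+L^{t-t'}_{X''}$ over $1\le t'<t$ and all inclusions $X'+X''\subseteq X$ in~\eqref{inc1} and~\eqref{inc2}. Prune it at the same precision to obtain $L^t_X$. A frame corresponds to a binary tree with $2s-1$ nodes, so pruning adds an error of at most $\epsilon/2$. By~\eqref{inv}, all partial sums involved have mass at most $m+\epsilon m\le2m$, so none is discarded. Hence $L_X=L_X^s$ has the required property.

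There are $(2/\epsilon)^{O(m)}$ matrices $A$. At depth $j$ of the recursion there are at most $m/2^j$ objectives and the accuracy is $\epsilon/90000^j$. The logarithm of the total number of calls is thus
\[
O\Big(\sum_{j\ge0}m2^{-j}\big(j+\log(2/\epsilon)\big)\Big)=O\big(m\log(2/\epsilon)\big).
\]
The final accuracy is $\epsilon/m^{O(1)}$, and each call does $(2/\epsilon)^{O(m)}|I|^{O(1)}$ work of its own.
\end{proof}

\subsection{Piecewise aggregation algorithm}\label{smain}

Let $x^*$ be an optimal solution, $y^*=F(x^*)$ and $T_k^*=T_k(y^*)$. The case $y^*=0$ is solved by maximizing the profit over the derivations that use only items of mass zero. Otherwise $\|y^*\|$ is within a factor $n$ of the mass of some item. By trying $O(n\log n)$ scalings of the costs, we may assume that
\begin{equation}\label{scale}
K/2\le\|y^*\|\le K,\qquad\text{and hence}\qquad T_k^*\ge k/2,\quad \opt\ge1/2.
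\end{equation}
Let $a_k$ be the power of two with $2T_k^*/k\le a_k<4T_k^*/k$. Then $a_k\ge1$, and $H_{a_k}(y^*)\le T_k^*$ by~\eqref{facts}.

From now on $s=6\ell^2$. A piece is \emph{light} if its mass is at most $K/\ell^2$. By Lemma~\ref{lsplit}, $x^*$ is a sum of $s$ pieces, each of which is light or an atom.

Given a vector $u\in\R_+^K$ of accumulated costs, sort the objectives by nonincreasing $u_i$, breaking ties by index. Let $S_k$ be the set of the first $k$ objectives in this order. Let $\mathcal K$ consist of $K$ and the powers of two in $[K]$. The next lemma gives a list of replacements for one piece. The list must be short enough that we can branch over it $s$ times.

\begin{lemma}\label{lstep}
Given a family $X$ and a vector $u$, one can compute in time $2^{O(K/\ell)}|I|^{O(1)}$ a list $\Lambda(X,u)\subseteq X$ of size $2^{O(d\log\ell+\log^2K)}$ with the following property. Let $x\in X$ be light or an atom of mass at most $K$, and let $y=F(x)$. Then $x$ has a substitute in $\Lambda(X,u)$ whose cost vector $z$ satisfies
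\begin{align}
z_i&\le y_i+2/s &&(i\in S_d),\label{pa}\\
z(S_k)&\le y(S_k)+2k/s &&(k\in\mathcal K),\label{pb}\\
H_{2a}(z)&\le H_a(y)+1/s &&(a=1,2,4,\dots).\label{pc}
\end{align}
\end{lemma}
\begin{proof}
Let $m=\lceil2K/\ell^2\rceil+1+d+|\mathcal K|=O(K/\ell^2)$. For every partition of the sorted objectives into at most $m$ intervals, add up the objectives within each interval, pad with zero objectives, and apply Lemma~\ref{lfew} with $\epsilon=1/s$. The number of partitions is at most $\sum_{j<m}\binom Kj\le\ell^{2m}(1+\ell^{-2})^K$. The total time is therefore $\ell^{O(K/\ell^2)}|I|^{O(1)}$, which is within the stated bound. The \emph{candidates} are the returned members of $X$ and the atoms of $X$, provided their mass is at most $2K$.

We claim that some candidate is a substitute for $x$ and satisfies \eqref{pa}--\eqref{pc} with a slack of $1/s$. An atom serves for itself. If $x$ is light, apply Lemma~\ref{lint} to $y$, in the sorted order, with $\sigma=1$. Make further cuts after position $d$ and after the positions in $\mathcal K$. There are at most $m$ intervals and $\|y\|\le m$. Hence some returned substitute has $z(J)\le y(J)+1/s$ for every interval $J$, and it is a candidate. To make use of this for $S_d$, we refine the partition beforehand so that all members of $S_d$ are singletons; the term $d$ in $m$ accounts for these cuts. Now \eqref{pa} and~\eqref{pb} hold with the required slack. Every objective satisfies $z_i\le y_i+1/s$ or $z_i\le1+1/s$, so $H_{2a}(z)\le H_a(y)$ for $a\ge1$. This proves the claim.

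The \emph{signature} of a candidate consists of the left-hand sides of \eqref{pa}--\eqref{pc}, with $a\le K$, rounded down to multiples of $1/s$. For $a>K$ the left-hand side of~\eqref{pc} is zero. Let $\Lambda(X,u)$ contain one candidate of maximum profit for each signature. The slack pays for the rounding. The number of signatures is at most
\[
\binom{2Ks+d}{d}(2Ks+1)^{O(\log K)}=2^{O(d\log\ell+\log^2K)}.\qedhere
\]
\end{proof}

A \emph{run} on families $Y_1,\dots,Y_{s/2}$ starts with $u^0=0$. In step $j$ it selects a member of $\Lambda(Y_j,u^{j-1})$, with cost vector $z^j$, and sets $u^j=u^{j-1}+z^j$.

\begin{lemma}\label{lmain}
Suppose that $x^*=x^1+\dots+x^s$, where each $x^j$ belongs to a family $X_j$ and is light or an atom. Then there are an ordering of these families, a run on its first half and a run on its second half, such that the sum $x$ of the $s$ selected vectors satisfies
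\[
b^Tx\ge b^Tx^*\qquad\text{and}\qquad \owa(F(x))\le(24p+144)\,\opt.
\]
\end{lemma}
\begin{proof}
Order the pieces uniformly at random. In both runs, select for each piece the first substitute in the list that satisfies \eqref{pa}--\eqref{pc}. The profit does not decrease. Each run depends only on its own sequence of pieces, so the two runs have the same distribution. By subadditivity, it suffices to show that the final vector $\bar u=u^{s/2}$ of one run satisfies
\begin{equation}\label{goal}
\E\,\owa(\bar u)\le(12p+72)\,\opt.
\end{equation}
Given the history of this run, its next piece is uniform among at least $s/2$ pieces. By~\eqref{facts}, its cost vector $y$ therefore satisfies, conditionally on the history,
\begin{equation}\label{rate}
\E\,y\le\frac2s\,y^*,\qquad \E\,H_a(y)\le\frac2s\,H_a(y^*).
\end{equation}

\emph{A bound for every rank.} Fix $k\in[K]$ and let $a=a_k$. Consider a step from $u$ to $u+z$ and an integer $t\ge1$. Let $S=\{i:u_i>3at-2a\}$. For $i\notin S$ we have $(u_i+z_i-3at)_+\le(z_i-2a)_+$. Consequently,
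\[
H_{3at}(u+z)-H_{3at}(u)\le z(S)+H_{2a}(z),\qquad a|S|\le H_{3a(t-1)}(u).
\]
The set $S$ is a prefix of the sorted order. Unless it is empty, it lies in a prefix $S'$ with $|S'|\in\mathcal K$ and $|S'|\le2|S|$. By \eqref{pb}, \eqref{rate} and~\eqref{facts}, conditionally on the history,
\[
\E\,z(S)\le\frac2s\big(y^*(S')+|S'|\big)\le\frac2s\big(4a|S|+T_k^*\big).
\]
By \eqref{pc}, \eqref{rate} and~\eqref{scale}, $\E\,H_{2a}(z)\le4T_k^*/s$. Writing $h_t(j)=\E\,H_{3at}(u^j)$, we obtain
\[
h_t(j+1)-h_t(j)\le\frac8s\big(h_{t-1}(j)+T_k^*\big),\qquad h_t(0)=0.
\]
Also $h_0(j)\le\|y^*\|+K\le2K$, by~\eqref{pb} for the prefix $S_K$. Induction on $t$, bounding sums by integrals, gives
\[
h_t(j)\le2K\,\frac{\tau^t}{t!}+T_k^*\sum_{r=1}^t\frac{\tau^r}{r!},\qquad \tau=\frac{8j}s\le4.
\]
Now $T_k(\bar u)\le3apk+H_{3ap}(\bar u)$ and $ak\le4T_k^*$. Hence, by Lemma~\ref{lweights},
\begin{equation}\label{bulk}
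\E\,T_k(\bar u)\le(12p+55)\,T_k^*+2K/\kappa.
\end{equation}

\emph{A better bound for the first ranks.} Let $k<d$ and $a=a_k$. Let $\theta\le T_d(\bar u)/d$ be the $d$th largest entry of $\bar u$. Accumulated costs only increase, so at any time fewer than $d$ of them exceed $\theta$, and all these objectives belong to the current set $S_d$. For an objective $i$, consider the last step $j$ that starts with $u_i\le\theta$. It adds at most $2a+(z^j_i-2a)_+$. By~\eqref{pa}, all later steps together add at most $y_i^*+1$. Summing over any $k$ objectives, and using \eqref{pc}, \eqref{facts} and~\eqref{scale}, we get
\[
T_k(\bar u)\le k\theta+2ak+\sum_jH_{2a}(z^j)+T_k^*+k\le\frac kd\,T_d(\bar u)+13\,T_k^*.
\]
We apply~\eqref{bulk} to $T_d(\bar u)$ and use $(k/d)T_d^*\le T_k^*$. Together with~\eqref{bulk} for $k\ge d$, this shows that
\[
\E\,T_k(\bar u)\le(12p+68)\,T_k^*+\frac{2K}{\kappa d}\min\{k,d\}\qquad(k\in[K]).
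\]
Multiply by $\lambda_k$ and sum. Since $\sum_k\lambda_k\min\{k,d\}=W(d)$, the last terms add up to $2\le4\,\opt$. This proves~\eqref{goal}.
\end{proof}

The \textsc{Piecewise Aggregation Algorithm} tries every scaling, every $s$-frame of $X_{q_0}$, and every pair of runs on the two halves of the frame. From each sum of profit at least $B$ it extracts a feasible solution, and it returns the best one. The algorithm is deterministic, since the random order occurs only in the analysis.

\begin{theorem}\label{tdp}
Let $\X$ be described by an additive dynamic program with state set $Q$. The \textsc{Piecewise Aggregation Algorithm} approximates $\textsc{OWA}~\mathcal P$ within $O(\psi(\ell\rho))$ in time $2^{O(K/\ell)}|Q|^{O(\ell^2)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
The ratio follows from Lemmas~\ref{lsplit} and~\ref{lmain}. There are $(s|Q|)^{O(s)}$ frames. For each of them there are $2^{O(sd\log\ell+s\log^2K)}$ pairs of runs. Since $d\le2K/\ell^4$ and $\ell\le K^{1/6}$, each of $s\log s$, $sd\log\ell$ and $s\log^2K$ is $O(K/\ell)$.
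\end{proof}

As $\ell^2\le K/\ell$, this time is always within the bound $|I|^{O(K/\ell)}$ that $\ell$-aggregation needs for the ratio $O(\ell\rho)$.

\subsection{Knapsack and spanning tree problems}

The factor $|Q|^{O(\ell^2)}$ comes only from the enumeration of frames. We now remove it for two basic problems. The notation and the normalization~\eqref{scale} remain in force.

\begin{theorem}\label{tknap}
For \textsc{OWA Min-Knapsack} and \textsc{OWA Selection}, an $O(\psi(\ell\rho))$-approximate solution can be found with probability at least $1/2$ in time $2^{O(K/\ell)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Call an item \emph{large} if its mass exceeds $2K/s$, \emph{small} if its mass is at most $K/s^2$, and \emph{medium} otherwise. Distribute the items independently among $s$ blocks: the large ones uniformly among the first $s/2$ blocks, and the others uniformly among the remaining blocks. For $j\le s/2$, let $X_j$ consist of $0$ and the single items of block $j$. For $j>s/2$, let $X_j$ consist of all subsets of block $j$. These are families of a program of polynomial size, and $X_1+\dots+X_s\subseteq\{0,1\}^n$.

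The solution $x^*$ has fewer than $s/2$ large items, so they can be placed in distinct blocks. Its medium items can be placed greedily so that no block exceeds their average mass per block by more than $2K/s$. At most $s^2$ items are involved, so this placement occurs with probability at least $s^{-s^2}$. The mass of the small items of $x^*$ in one block has variance at most $2K^2/s^3$. By Chebyshev's inequality, it exceeds its mean by $2K/s$ with probability at most $1/(2s)$. Hence, with probability at least $\frac34s^{-s^2}$, the large items of $x^*$ are separated and each of the last $s/2$ blocks receives mass at most $6K/s=K/\ell^2$ from $x^*$.

In this event Lemma~\ref{lmain} applies. We try all orderings of the blocks and all pairs of runs, and repeat the experiment $O(s^{s^2})$ times. Since $s^2\log s=O(\ell^5)=O(K/\ell)$, the time bound follows.
\end{proof}

For spanning trees we first fix all but $O(d)$ edges. We use swap rounding~\cite{CVZ10}: given a point $\bar x$ of the spanning tree polytope, it samples in polynomial time a tree $Z$ such that
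\begin{equation}\label{swap}
\Pr[e\in Z]=\bar x_e\ \text{ for every edge } e,\qquad \Pr[J\subseteq Z]\le\prod_{e\in J}\bar x_e\ \text{ for every edge set } J.
\end{equation}
The deletion rule below adapts the sorted alteration of~\cite{CQT19}.

\begin{theorem}\label{ttree}
For \textsc{OWA Spanning Tree}, and hence for \textsc{OWA Representatives Selection}, an $O(\psi(\ell\rho))$-approximate solution can be found with probability at least $1/2$ in time $2^{O(K/\ell)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
The numbers $a_1\ge\dots\ge a_K$ are powers of two in $[1,4K]$. There are $K^{O(\log K)}$ such sequences, and we try all of them. Put $g_e=\sum_k\lambda_kH_{a_k}(F(e))$. Let $\bar x$ minimize $\owa(F(x))+g^Tx$ over the spanning tree polytope, subject to $\|F(x)\|\le K$. This is a polynomially solvable linear program~\cite{OS03}. By~\eqref{facts}, $g^Tx^*\le\opt$, so its value is at most $2\,\opt$. Let $\bar y=F(\bar x)$ and sample $Z$ as in~\eqref{swap}.

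Fix an objective $i$ and a power of two $t\ge\max\{1,\bar y_i\}$. Let $v_e=\min\{1,c_{ei}/t\}$, so that $\sum_e\bar x_ev_e\le\bar y_i/t\le1$. Order the edges by nondecreasing $v_e$. Call $e\in Z$ \emph{$(i,t)$-excessive} if the edges of $Z$ that precede it have total $v$-value at least $p$. Let $\nu_{it}$ be the number of such edges. The other edges of $Z$ have total $v$-value at most $p+1$.

An excessive edge has $v_e>0$. Let $\zeta=(3/p)^p$. Then $\zeta\le1/3$, and $\zeta\le1/\kappa$ by Lemma~\ref{lweights}. Since $p^\xi\le1+p\xi$ for $\xi\in[0,1]$, Markov's inequality and~\eqref{swap} give
\[
\Pr[e\text{ is excessive}]\le p^{-p/v_e}\,\E\Big[Z_e\prod_{f\text{ before }e}\Big(1+\frac{p\,v_f}{v_e}Z_f\Big)\Big]
\le\bar x_e\,\zeta^{1/v_e}\le\bar x_ev_e\,\zeta.
\]
The last step uses $\zeta^{1/v-1}\le\exp(1-1/v)\le v$ for $v\in(0,1]$. Therefore
\begin{equation}\label{exc}
\E\,\nu_{it}\le\frac{\bar y_i}{\kappa t}.
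\end{equation}
Let $A=1/W(d)$. Delete from $Z$ all edges that are $(i,t)$-excessive for some $i$ and some $t\ge A$, and call the remaining forest $Z'$. Only values $t\le\sum_ec_{ei}$ need to be examined. By~\eqref{exc}, the expected number of deleted edges is at most $2K/(\kappa A)=2d$.

For every pair $(i,t)$ as above,
\[
F_i(Z')\le(p+1)t+t\nu_{it}+\sum_{e\in Z}(c_{ei}-t)_+,
\]
and the term $t\nu_{it}$ can be omitted if $t\ge A$. To estimate $T_k(F(Z'))$, choose for each $i$ the least power of two $t$ that is at least $\max\{\bar y_i,a_k\}$ if $k\ge d$, and at least $\max\{\bar y_i,a_k,A\}$ if $k<d$. With~\eqref{exc} this yields
\[
\E\,T_k(F(Z'))\le2(p+1)\big(T_k(\bar y)+4T_k^*+kA\,\mathbf 1_{k<d}\big)+\frac K\kappa\,\mathbf 1_{k\ge d}+\sum_e\bar x_eH_{a_k}(F(e)).
\]
We have $\sum_{k<d}\lambda_kk\le W(d)=1/A$ and $\sum_{k\ge d}\lambda_k=w_d\le\kappa/K$. Since $\opt\ge1/2$, it follows that $\E\,\owa(F(Z'))\le(16p+20)\,\opt$. By Markov's inequality, with probability at least $1/2$, at most $8d$ edges are deleted and $\owa(F(Z'))=O(p)\,\opt$. Trials with more deletions are abandoned.

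Contract $Z'$. The resulting multigraph has at most $8d+1$ vertices. It has a spanning tree contained in $x^*$, so its optimum is at most $\opt$. Its spanning trees are described by the following program. There is a state for each adjacent pair $uv$, with a rule $uv\to e$ for every edge $e$ joining $u$ and $v$. There is also a state for each connected vertex set $S$. If $|S|=1$, its rule is $S\to0$. Otherwise its rules are $S\to(S\setminus\{v\})+uv$, where $v\in S$, the set $S\setminus\{v\}$ is connected, and $u\in S\setminus\{v\}$ is adjacent to $v$.

Thus $|Q|=2^{O(d)}$ and $|Q|^{O(\ell^2)}=2^{O(K/\ell^2)}$. Theorem~\ref{tdp} completes $Z'$ to a spanning tree within the stated time, at an additional cost of $O(p)\,\opt$. Finally, \textsc{Representatives Selection} is the spanning tree problem on a chain of bundles of parallel edges.
\end{proof}

Taking $\ell=\lfloor r/C\rfloor!$ for a suitable absolute constant $C$, Theorems~\ref{tknap} and~\ref{ttree} give every sufficiently large ratio $r$ in time $2^{K/r^{\Omega(r)}}|I|^{O(1)}$, provided $K\ge\ell^6$.

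\section{Lower bounds for the maximum criterion}\label{slow}

A \emph{label cover} instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. We assume that all vertices of $U$ have the same degree, and we write $D_v\ge1$ for the degree of $v\in V$. A labeling $\sigma$ satisfies the edge $e=uv$ if $\pi_e(\sigma_u)=\sigma_v$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

As in earlier hardness proofs for min-max and congestion problems~\cite{KKZ15,CGKT07}, our objectives penalize inconsistent labels. Here we must also keep the number of objectives small. We use pairwise independent samples of the edges and perfect hashing of the labels. By~\cite{NSS95}, for $|\Sigma|\ge r$ there is a family $\mathcal H$ of $2^{O(r)}\log|\Sigma|$ maps $\Sigma\to[r]$ such that every $r$-element subset of $\Sigma$ is mapped bijectively by some member. It can be constructed in time $2^{O(r)}|\Sigma|^{O(1)}$.

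\begin{lemma}\label{lgad}
Given a label cover instance and an integer $2\le r\le|\Sigma|$, one can construct
\[
K\le r^{O(r)}\log|\Sigma|\sum_{v\in V}D_v^2
\]
objectives on the items $U\times\Sigma$, in time polynomial in $r^r$, $|E|$ and $|\Sigma|$, with the following properties.
\begin{enumerate}
\item If the value is $1$, then some set with exactly one item $(u,\cdot)$ for each $u\in U$ has cost at most $1$ under every objective.
\item If the value is at most $1/(16r^3)$, then every set of at least $|U|$ items has cost at least $r$ under some objective.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $u\in U$ we create an objective that counts the chosen items $(u,\cdot)$.

Let $R=4r^2$. For $v\in V$, number its edges $0,\dots,D_v-1$ and take a prime $P$ between $\max\{D_v,R\}$ and twice this number. Each pair $(\alpha,\beta)\in\mathbb Z_P^2$ defines a list of $R$ edges at $v$, namely those numbered $((\alpha+j\beta)\bmod P)\bmod D_v$ for $0\le j<R$. In a random list the entries are pairwise independent, and each entry equals a given edge with probability between $1/(2D_v)$ and $2/D_v$. For every list, every sequence $e_1,\dots,e_r$ of its entries and every $h\in\mathcal H$, we create an objective in which the item $(u,\sigma)$ costs
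\[
\big|\{j\in[r]:\ e_j\text{ is incident with }u\text{ and }h(\pi_{e_j}(\sigma))=j\}\big|.
\]
Vertex $v$ contributes at most $P^2R^r|\mathcal H|$ objectives, and $|U|\le|E|$. This proves the bound on $K$.

If $\sigma$ satisfies all edges, choose the items $(u,\sigma_u)$. An objective belonging to $v$ then counts the indices $j$ with $h(\sigma_v)=j$, and there is exactly one. This proves the first property.

For the second, take a set of at least $|U|$ items. We may assume that it contains fewer than $r$ items $(u,\cdot)$ for each $u$. Then at least $|U|/r$ vertices $u$ have an item, and we fix one such item $(u,\sigma_u)$ for each of them. Color each edge $e$ at such a vertex with $\pi_e(\sigma_u)$. Let $f_v$ be the fraction of the edges at $v$ that are colored, and let $g_v$ be the largest fraction that have the same color. By the regularity of $U$ and the bound on the value,
\[
\sum_vD_vf_v\ge\frac{|E|}{r},\qquad \sum_vD_vg_v\le\frac{|E|}{16r^3}.
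\]
The number of distinct colors in a list is at least the number of colored entries minus the number of pairs of entries with equal colors. For a random list at $v$, its expectation is thus at least $Rf_v/2-R^2g_v$. Averaging over $v$ with weights $D_v/|E|$ gives at least $2r-r=r$. So some list contains $r$ distinct colors. Take $h\in\mathcal H$ bijective on them, and order the corresponding edges so that the color of $e_j$ is mapped to $j$. The resulting objective has cost at least $r$.
\end{proof}

Lemma~\ref{lgad} gives a gap of $r$ for \textsc{Min-Max Selection} and \textsc{Min-Max Min-Knapsack}, with unit profits and $B=|U|$. Arranging the items as a chain of $|U|$ bundles of parallel edges gives the same gap for \textsc{Representatives Selection}, \textsc{Spanning Tree} and \textsc{Shortest Path}. In the next two theorems, $\mathcal P$ is any of these five problems. We use three known results, which are proved by deterministic reductions where a reduction is involved.
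\begin{itemize}
\item[(A)] Under ETH there is $\epsilon_0>0$ with the following property~\cite[Theorems~1.2 and~4.1]{GLRSW24}. Consider binary constraint satisfaction instances with $k$ variables, $O(k)$ constraints and alphabet size $q$. For any computable $f$, distinguishing satisfiable instances from those of value below $1-\epsilon_0$ requires time $f(k)q^{k^{1-o(1)}}$.
\item[(B)] If a label cover instance has value at most $1-\gamma$, then its $t$-fold parallel repetition has value at most $\exp(-\Omega(\gamma^2t))$, whatever the alphabet size~\cite{R11}.
\item[(C)] For every $\gamma=\gamma(\nu)>0$, 3-SAT with $\nu$ variables reduces to distinguishing value $1$ from value at most $\gamma$ in biregular label cover instances with $|E|\le\nu^{1+o(1)}\gamma^{-O(1)}$ and $\log|\Sigma|\le\gamma^{-O(1)}$. The reduction takes time polynomial in the size of its output. See~\cite{MR10} and the formulation in~\cite[Theorem~10]{MRu17}.
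\end{itemize}

\begin{theorem}\label{tlow1}
Assume ETH. There is an absolute constant $\delta>0$ such that the following holds for every constant $c\ge1$. No algorithm, given an instance of $\textsc{Min-Max}~\mathcal P$ and a sufficiently large integer $\ell\le K^{1/6}$, achieves the ratio $\delta\,\psi(\ell)$ in time $2^{cK/\ell}|I|^{(\log\ell)^c}$.
\end{theorem}
\begin{proof}
Take an instance from (A) with $k$ large, and let $r=\lfloor k^{1/(4c)}\rfloor$. Form the label cover instance in which $U$ is the set of constraints, $V$ is the set of variables, and a constraint is labeled by one of its satisfying assignments. Its value is $1$ or at most $1-\epsilon_0/2$. By (B), repeating it $t=O(\log r)$ times lowers the second bound to $1/(16r^3)$. The repeated instance is regular on $U$ and has $|E|=k^{O(t)}$ and $|\Sigma|=q^{2t}\ge r$.

For large $k$ we have $|E|^2=r^{O(c\log r)}\le r^r$. Lemma~\ref{lgad} therefore gives $K\le r^{Cr}\log q$ objectives, for an absolute integer constant $C\ge3$. Put $\ell=r^{Cr}$, and add zero objectives if $K<\ell^6$. Since $(Cr)!\ge(Cr/3)^{Cr}\ge\ell$, we have $\psi(\ell)\le Cr$. With $\delta=1/(2C)$, the assumed algorithm has ratio below $r$ and distinguishes the two cases. Its running time is at most
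\[
f(k)\,q^{O(c)}\,q^{O(\log r)(Cr\log r)^c}\le f(k)\,q^{O(\sqrt k)}
\]
for a computable function $f$. This contradicts (A).
\end{proof}

Thus the ratios in Theorems~\ref{tknap} and~\ref{ttree} are optimal for the maximum criterion, up to a constant factor. When $\ell$ is a fixed power of $K$, the same is true even if the whole time $|I|^{O(K/\ell)}$ is allowed. This covers Theorem~\ref{tdp}.

\begin{theorem}\label{tlow2}
Assume ETH. For every $\beta\in(0,1)$ there is $\delta>0$ such that $\textsc{Min-Max}~\mathcal P$ cannot be approximated within $\delta\,\psi(K)$, for all large $K$, in time $|I|^{O(K^{1-\beta})}$.
\end{theorem}
\begin{proof}
Take a formula with $\nu$ variables. Let $r=\lfloor\alpha\log\nu/\log\log\nu\rfloor$, where $\alpha=\alpha(\beta)>0$ is so small that the factor $r^{O(r)}$ in Lemma~\ref{lgad} is at most $\nu^{\beta/8}$. Apply (C) with $\gamma=1/(16r^3)$, duplicating labels if $|\Sigma|<r$. Then $|E|\le\nu^{1+o(1)}$ and $\log|\Sigma|\le(\log\nu)^{O(1)}$. Let $D$ be the common degree of the vertices in $V$.

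If $D>\nu^{\beta/8}$, then $|V|\le\nu^{1-\beta/8+o(1)}$. Enumerating the labelings of $V$ decides the formula in time $2^{o(\nu)}$.

Otherwise Lemma~\ref{lgad} gives at most $\nu^{1+\beta/4+o(1)}$ objectives, which we pad to $K=\lceil\nu^{1+\beta/2}\rceil$. For small $\delta$ we have $\delta\psi(K)<r$, so the assumed algorithm decides the formula. Since $\log|I|\le(\log\nu)^{O(1)}$ and $K^{1-\beta}=O(\nu^{1-\beta/2})$, it runs in time $2^{o(\nu)}$. This contradicts ETH.
\end{proof}

\section{The Hurwicz criterion}\label{shur}

For $\lambda\in(0,1]$, the problem $\textsc{Hurwicz}~\mathcal P$ asks to minimize $\lambda\max_iF_i(x)+(1-\lambda)\min_iF_i(x)$. Its weights are in general not monotone, but its trade-off is that of the maximum criterion.

\begin{theorem}
Theorems~\ref{tdp}, \ref{tknap} and~\ref{ttree} hold for $\textsc{Hurwicz}~\mathcal P$ with the ratio $O(\psi(\ell))$. Theorems~\ref{tlow1} and~\ref{tlow2} hold for it as well.
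\end{theorem}
\begin{proof}
As observed in~\cite[Theorem~7]{CGKZ18}, the criterion equals $\min_j\max_i\big(\lambda F_i(x)+(1-\lambda)F_j(x)\big)$. It therefore suffices to approximate $K$ min-max problems with $K$ objectives each and to keep the best solution. Only the call for an optimal index $j$ has to succeed. Conversely, after one zero objective is added, the criterion is $\lambda$ times the maximum, so both reductions apply.
\end{proof}

\section{Conclusions}

Aggregating the objectives separately for each piece of a solution replaces the guarantee $\ell\rho$ of~\cite{CGKZ18} by $O(\psi(\ell\rho))$. For spanning trees, selection and knapsack with the maximum or the Hurwicz criterion, this determines the trade-off under randomized ETH. In the range $\ell\le K^{1/6}$, the best ratio attainable in time $2^{O(K/\ell)}|I|^{O(1)}$ is $\Theta(\log\ell/\log\log\ell)$. The constants in our algorithms are large, and we have not tested the method computationally.

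Three questions remain open. For shortest paths the degree of the polynomial factor depends on $\ell$, and we have shown the ratio to be optimal only when $\ell$ is a power of $K$. Our lower bounds concern $\rho=1$, so they do not show that $\psi(\ell\rho)$ is the right ratio for every weight vector. Finally, we do not know how to split an assignment into a few independently replaceable pieces, and hence whether that problem admits the same trade-off.

\end{document}
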